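# The Minimax Value of Hessians for Online Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Newton methods are advocated for statistical inference as a more reliable alternative to stochastic gradient descent, yet both attain the same optimal limiting covariance. We determine how much Hessian information is worth. A procedure observes $n$ stochastic gradients at adaptively chosen points, one per sample, and may request $k$ stochastic Hessians. Its inefficiency is the larger of its undercoverage and the relative excess length of its confidence interval over the oracle Wald interval. For strongly convex objectives with a Lipschitz Hessian in fixed dimension, the minimax inefficiency is
$$\frac1{k+n^{1/3}}+\frac1{\sqrt n},$$
up to constants in the first term and logarithms in the second. Thus no gradient-only procedure beats $n^{-1/3}$, fewer than $n^{1/3}$ Hessians do not improve this rate, and about $\sqrt n$ Hessians match unrestricted access to the data. A one-pass method attains the whole curve. Without a known modulus of continuity for the Hessian, the gap does not vanish. Valid gradient-only intervals are then longer by a factor of order $\sqrt d$, while a number of Hessians independent of $n$ nearly restores the oracle length.

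## 1 Introduction

Given a stream of i.i.d. samples $\xi_1,\xi_2,\ldots$, the parameter of interest is the solution $x^\star$ of
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)].\tag{1}$$
The task is to report a level $1-\alpha$ confidence interval for $w^\top x^\star$, where $w$ is a fixed unit vector. Write $H=\nabla^2f(x^\star)$ and $S=\mathrm{Cov}(\nabla F(x^\star;\xi))$. Averaged stochastic gradient descent (SGD) attains the optimal limiting covariance $\Omega=H^{-1}SH^{-1}$ (Polyak & Juditsky, 1992). After $n$ samples, an oracle who knew $\Omega$ would report an interval of length
$$\ell^\star=2z\sqrt{w^\top\Omega w/n},$$
where $z$ is the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$.

First-order methods handle the unknown $\Omega$ by batch means (Chen et al., 2020; Zhu et al., 2023) or random scaling (Lee et al., 2022). Reported undercoverage and sensitivity to conditioning have motivated online Newton methods with sketched solvers (Na & Mahoney, 2025; Kuang et al., 2025). Wang, Du & Na (2026) add Nesterov's acceleration to the solver and study how the computation spent on curvature trades against statistical efficiency. Du et al. (2026) treat the averaged iterate, and Wang, Ye & Na (2026) recover $\Omega$ by gradient averaging.

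These works presume that Hessians improve inference. The limiting covariance cannot confirm this, since it is optimal with or without them. Comparing upper bounds for particular methods cannot confirm it either. The lower bounds of Ni & Huo (2026) and Belomestny et al. (2026) concern the trajectory of SGD, so they leave open what a method with different query points could do. This leads to the question:

*How much does second-order information improve online inference, and how much of it is needed?*

We answer it for all adaptive procedures that evaluate each sample at one point. Let $\mathcal E(n,k)$ be the minimax inefficiency with $n$ gradients and $k$ Hessians. If the Hessian of $f$ is $\beta$-Hölder with $\beta\in(0,1]$, then
$$\mathcal E(n,k)\asymp\frac1{k+n^{\beta/(2+\beta)}}+n^{-\beta/2},\tag{2}$$
up to logarithms in the second term. Our results have three consequences.

**(a)** Under the usual Lipschitz assumption ($\beta=1$), gradient-only inference has inefficiency of exact order $n^{-1/3}$. This is comparable to discarding $n^{2/3}$ samples. Hessians begin to help at $k\asymp n^{1/3}$ and stop helping near $k\asymp n^{1/2}$.

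**(b)** Weak curvature hurts gradient-only inference inherently. In a one-dimensional class with curvature between $1/\kappa$ and $1$, near-oracle length on quadratics takes order $\kappa^4$ samples without Hessians and $O(\kappa^2)$ samples with them.

**(c)** If no modulus of continuity is assumed for the Hessian, valid gradient-only inference needs order $d$ times as many samples, however large $n$ is.

Comparing efficient procedures at second order goes back to Hodges & Lehmann (1970), and nonparametric second-order terms appear in semiparametric estimation (Dalalyan et al., 2006). Requiring coverage on a large class while measuring length on a subclass follows Pratt (1961), Low (1997) and Armstrong & Kolesár (2018). The rate $n^{-1/3}$ has appeared as an upper bound for Gaussian approximation in temporal difference learning (Wu et al., 2024). We know of no earlier minimax result of the form (2).

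**Technical challenges.** **First**, the lower bound concerns a vanishing correction and must hold for every adaptive design. Queries near $x^\star$ cannot detect a small loss of curvature, while queries far from it are exposed to a small bias. We combine the two effects in one pair of perturbations, whose total effect is bounded below for all designs by the identity $\tanh'+\tanh^2=1$. **Second**, the optimal gradient-only method has bias and Hessian error of relative size $n^{-1/6}$, far above the target rate. We show that both affect coverage only quadratically, using fourth moments and the scalar Berry–Esseen theorem.

**Theoretical roadmap.** Section 2 gives the model and two algorithms. Section 3 states the lower bounds (Theorems 3.4–3.6). Section 4 states the upper bounds and the minimax rate (Theorem 4.1, Corollary 4.2, Theorem 4.3). The appendices contain the proofs.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The standard normal density is $\phi$, and $|J|$ is the length of an interval $J$. We write $Y=O_{L^p}(a)$ if $\|Y\|_{L^p}\lesssim a$. For a symmetric matrix, $\mathrm{Clip}_{[a,b]}$ truncates the eigenvalues to $[a,b]$. It is a projection onto a convex set, hence nonexpansive in the Frobenius norm.

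## 2 Online Inference with a Hessian Budget

### 2.1 Procedures and their inefficiency

At each time $t\le n$, an *$(n,k)$-procedure* chooses a point $x_t$ and receives $g_t=\nabla F(x_t;\xi_t)$. It may then request $\nabla^2F(x_t;\xi_t)$, at most $k$ times in total. Every choice may depend on past observations and internal randomness. Memory and computation are unlimited. The output is an interval $\mathcal I$, whose *inefficiency* on a given instance of (1) is
$$\max\Big\{1-\alpha-\mathbb P(w^\top x^\star\in\mathcal I),\ \ \frac{\mathbb E|\mathcal I|}{\ell^\star}-1\Big\}.$$
We let $\mathcal E(n,k)$ be the infimum, over $(n,k)$-procedures, of the largest inefficiency on the class $\mathcal P_\beta$ of Section 3.1.

The case $k=0$ includes SGD with any stepsizes, momentum or gradient-based preconditioner, combined with batch means, random scaling or independent runs. Online Newton methods, sketched or exact, have $k=n$. Methods that evaluate one sample at several points, such as the multiplier bootstrap (Sheshukova et al., 2025), are outside the model, since differences of such gradients already carry Hessian information.

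### 2.2 SGD with two Newton corrections

The algorithms use $n$ and the constants $\gamma,\Upsilon,\sigma,G,R$ of Section 3.1. Let $\Pi$ be the projection onto the ball of radius $R$ about the origin. Both algorithms start from
$$c_1=0,\qquad g_t=\nabla F(c_t+hu_t;\xi_t),\qquad c_{t+1}=\Pi\big(c_t-g_t/(\gamma t)\big),\tag{3}$$
where the $u_t$ are independent and uniform on $\{\pm1\}^d$. Perturbing the queries to learn a slope is due to Venter (1967).

**Algorithm 1.** If $k\le n^{\beta/(2+\beta)}$, set $m=\lfloor n/2\rfloor$ and $h=m^{-1/(2+\beta)}$. Otherwise set $k'=\min\{k,\lceil\sqrt n\rceil\}$, $m=\lfloor(n-k')/2\rfloor$ and $h=0$.

1. Run (3) for $m$ steps. Let $\bar c,\bar g,\tilde S$ be the averages of $c_t$, $g_t$ and $g_tg_t^\top$.
2. If $h>0$, let $\tilde H$ be the symmetric part of $(mh)^{-1}\sum_tg_tu_t^\top$. If $h=0$, let $\tilde H$ be the average of $k'$ fresh Hessians at $c_{m+1}$.
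3. Set $B=\mathrm{Clip}_{[\gamma/2,2\Upsilon]}(\tilde H)$, $\hat S=\mathrm{Clip}_{[\sigma^2,G^2]}(\tilde S)$ and $\tilde x=\bar c-B^{-1}\bar g$.
4. Let $\bar g'$ be the average of $m$ fresh gradients at $\tilde x$, and set $\hat x=\tilde x-\frac12B^{-1}\bar g'$.
5. With $\hat v=B^{-1}w$ and $\hat s^2=\hat v^\top\hat S\hat v$, output $w^\top\hat x\pm z\hat s/\sqrt{2m}$.

The method uses $O(d^2)$ memory, $O(d^2)$ operations per sample, and one $O(d^3)$ computation.

### 2.3 Certifying the linearization with Hessians

When the Hessian has no known modulus of continuity, the linearization error has to be measured. Fix $\delta\in(0,0.1]$ and set
$$\bar G=G+2\Upsilon R,\qquad \Gamma=\frac{\Upsilon\bar G}{\gamma\sigma},\qquad \eta=\frac{\delta^2}\Gamma,\qquad r=\frac{\bar G}{\gamma\delta\sqrt n}.$$
Let $\mathcal U$ be an $\eta$-net of the unit sphere with $|\mathcal U|\le2d(1+2/\eta)^{d-1}$ points (Rudelson & Vershynin, 2009, Proposition 2.1). Put $M=\lceil|\mathcal U|/\eta^2\rceil$.

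**Algorithm 2.**

1. Run (3) with $h=0$ for $\lceil\delta n\rceil$ steps, and call the result $x_0$.
2. Average $\lceil d/\eta^2\rceil$ Hessians at $x_0$ and clip to $[\gamma,\Upsilon]$. Call the result $B$, and set $\hat v=B^{-1}w$.
3. For each $u\in\mathcal U$, split the segment from $x_0$ to $x_0+ru$ into $M$ equal pieces. Request a Hessian $H_{u,i}$ at a uniform point of the $i$-th piece. Set
$$\hat b=\max_{u\in\mathcal U,\ j\le M}\Big|\frac rM\sum_{i\le j}u^\top(B-H_{u,i})\hat v\Big|.$$
4. Take the remaining $n'$ gradients at $x_0$. Let $\bar g$ and $\hat s^2$ be the averages of $g_t$ and $(\hat v^\top g_t)^2$. Output $w^\top x_0-\hat v^\top\bar g\pm(z\hat s/\sqrt{n'}+\hat b)$.

## 3 Assumptions and Lower Bounds

### 3.1 Assumptions

**Assumption 3.1.** Each $F(\cdot;\xi)$ is twice continuously differentiable, and its gradient and Hessian are unbiased for those of $f$. Moreover, $\mathbb E\sup_x\|\nabla^2F(x;\xi)\|^4\le\Upsilon^4$, $\nabla^2f\succeq\gamma I$, and $\|x^\star\|\le R$.

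**Assumption 3.2.** $\mathbb E\|\nabla F(x^\star;\xi)\|^4\le G^4$ and $S\succeq\sigma^2I$.

**Assumption 3.3.** $\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|^\beta$ for all $x,x'$, where $\beta\in(0,1]$.

Let $\mathcal P_\beta$ contain the instances satisfying all three assumptions, and $\mathcal P_0$ those satisfying the first two. All constants are positive. We require $\Upsilon\ge7\gamma$ and $G\ge2\sigma\sqrt d$ so that the classes are nondegenerate. An instance is *quadratic* if $\nabla^2f$ is constant.

For $\beta=1$, the assumptions follow from those used for inference by Wang, Du & Na (2026), together with the bounds $R$ and $\sigma$ that a uniform statement needs.

The lower bounds involve two dimensionless quantities:
$$\Lambda_n=\frac L{2\gamma}\Big(\frac\sigma{2\gamma\sqrt n}\Big)^\beta,\qquad R_n=\frac{2\gamma R\sqrt n}\sigma.$$
The first bounds the relative change of curvature over one standard error. The second is $R$ measured in standard errors.

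### 3.2 The cost of a limited Hessian budget

**Theorem 3.4.** *Let $\mu=\min\{1,\,1/k,\,\Lambda_n^{2/(2+\beta)}\}$. There are $c,C>0$, depending only on $\alpha$, such that if $R_n\ge C\mu^{-3/4}$, then every $(n,k)$-procedure has at least one of the following:*

*(i) coverage below $1-\alpha-c\mu$ on some instance in $\mathcal P_\beta$;*

*(ii) expected length above $(1+c\mu)\ell^\star$ on some quadratic instance in $\mathcal P_\beta$.*

For $k=0$ and $\beta=1$, the bound has order $\min\{1,(L^2\sigma^2/(\gamma^4n))^{1/3}\}$. The hard instances then have additive Gaussian noise and sample Hessians between $\gamma I$ and $3\gamma I$, so they also satisfy the assumptions of Wang, Du & Na (2026). For $k\ge1$ they have Gaussian Hessian noise as well.

The next result shows that no amount of curvature information removes the second term of (2).

**Theorem 3.5.** *Fix $\alpha$, $d$ and the constants of $\mathcal P_\beta$. There is $c>0$ such that, for all large $n$, every interval has inefficiency at least $c(n\log n)^{-\beta/2}$ on some instance in $\mathcal P_\beta$. This holds even if the interval may depend on the entire functions $F(\cdot;\xi_1),\ldots,F(\cdot;\xi_n)$.*

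### 3.3 The cost of dimension

**Theorem 3.6.** *There are $c,d_0>0$, depending only on $\alpha$, with the following property. Suppose $d\ge d_0$, $k\le e^{d/2}$ and $R_n\ge3\sqrt d$. If an $(n,k)$-procedure has coverage at least $(1-\alpha)/2$ on $\mathcal P_0$, then*
$$\mathbb E|\mathcal I|\ge c\sqrt d\,\ell^\star$$
*on some quadratic instance. If coverage is required only on $\mathcal P_1$, the same holds with $\min\{\sqrt d,\Lambda_nd\}$ in place of $\sqrt d$.*

The first bound does not weaken as $n$ grows. By the second, within the stated range, near-oracle length under a Lipschitz Hessian requires $n\gtrsim d^2L^2\sigma^2/\gamma^4$. The threshold $d^2$ parallels the one for smooth functionals of a Gaussian mean (Koltchinskii & Zhilova, 2021).

## 4 Optimal Uncertainty Quantification and Inference

### 4.1 The minimax rate

**Theorem 4.1.** *Fix $\alpha$, $d$ and the constants of $\mathcal P_\beta$, and let*
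$$\rho=\frac1{k+n^{\beta/(2+\beta)}}+\frac{\log n}{n^{\beta/2}}.$$
*There is $C$ such that, for all large $n$, all $0\le k\le n$ and all instances in $\mathcal P_\beta$, Algorithm 1 satisfies*
$$\big|\mathbb P(w^\top x^\star\in\mathcal I)-(1-\alpha)\big|\le C\rho,\qquad \big|\mathbb E|\mathcal I|/\ell^\star-1\big|\le C\rho.$$

Combining this with Section 3.2 gives our main result.

**Corollary 4.2.** *In the setting of Theorem 4.1, there are $c,C>0$ such that, for all large $n$ and all $0\le k\le n$,*
$$c\Big[\frac1{k+n^{\beta/(2+\beta)}}+\frac1{(n\log n)^{\beta/2}}\Big]\le\mathcal E(n,k)\le C\Big[\frac1{k+n^{\beta/(2+\beta)}}+\frac{\log n}{n^{\beta/2}}\Big].$$

For $k=0$ and $\beta=1$, Algorithm 1 estimates $H$ only to accuracy $n^{-1/6}$, yet its interval is rate-optimal. The proof shows why: coverage depends on the bias of the estimate and on the *square* of its fluctuation. The norm of the covariance error is therefore not the right criterion for interval construction.

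### 4.2 Inference without a modulus of continuity

**Theorem 4.3.** *Algorithm 2 requests $K\le(C_0\Gamma/\delta^2)^{2d}$ Hessians, where $C_0$ is universal. Suppose $n\ge K/\delta+(G/\sigma)^6/\delta^3$. Then, with $C$ depending only on $\alpha$:*

*(a) the coverage is at least $1-\alpha-C\delta$ on all of $\mathcal P_0$;*

*(b) $\mathbb E|\mathcal I|\le(1+C\delta)\ell^\star$ on every quadratic instance in $\mathcal P_0$;*

*(c) $\limsup_n\mathbb E|\mathcal I|/\ell^\star\le1+C\delta$ on every fixed instance in $\mathcal P_0$.*

Theorems 3.6 and 4.3 separate gradient-only and second-order inference by a factor $\sqrt d$ in length, or $d$ in sample size. The budget $K$ is exponential in $d$, and Theorem 3.6 shows that an exponential budget is necessary.

To see the effect of weak curvature, take $d=\beta=\Upsilon=L=R=\sigma=1$, $G=2$ and $\gamma=1/\kappa$. Require coverage on $\mathcal P_1$ and measure length on quadratic instances. By Theorem 3.4, every gradient-only procedure has inefficiency at least a constant throughout $C\kappa^2\le n\le\kappa^4$. By Theorem 4.3, Algorithm 2 has inefficiency $O(\delta)$ once $n\ge C\kappa^2/\delta^5$.

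## 5 Conclusion

Second-order information improves online inference in a way that no gradient-only procedure can reproduce, and (2) gives the trade-off between the Hessian budget and the quality of inference. Under the standard assumptions, about $\sqrt n$ Hessians give the full gain in rate, so evaluating one for every sample is unnecessary.

Three questions remain open: the sharp joint dependence on $d$ and $n$, the rates for Hessians smoother than Lipschitz, and versions that do not know $n$ in advance. Our lower bounds are worst-case statements. They do not apply to known model families in which a sample gradient reveals the sample Hessian.

## References

Armstrong, T. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*.

Belomestny, D., Naumov, A., and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

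Chen, X., Lee, J., Tong, X., and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.*

Dalalyan, A., Golubev, G., and Tsybakov, A. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.*

Du, X., Rebrova, E., Dereziński, M., and Na, S. (2026). Inference for Newton methods with accelerated sketch-and-project via random scaling. arXiv:2609.12421.

Hodges, J. and Lehmann, E. (1970). Deficiency. *Ann. Math. Statist.*

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*

Kuang, W., Anitescu, M., and Na, S. (2025). Online covariance matrix estimation in sketched Newton methods. Preprint.

Lee, S., Liao, Y., Seo, M., and Shin, Y. (2022). Fast and robust online inference with stochastic gradient descent via random scaling. *AAAI*.

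Low, M. (1997). On nonparametric confidence intervals. *Ann. Statist.*

Na, S. and Mahoney, M. (2025). Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. *JMLR*.

Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-mean rates and minimax optimality via trajectory regression. Preprint.

Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*

Pratt, J. (1961). Length of confidence intervals. *JASA*.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*

Sheshukova, M., et al. (2025). Gaussian approximation and multiplier bootstrap for stochastic gradient descent. Preprint.

Venter, J. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.*

Wang, H., Du, X., and Na, S. (2026). Inference of online Newton methods with Nesterov's accelerated sketching. arXiv:2604.23436.

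Wang, H., Ye, J., and Na, S. (2026). A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671.

Wu, W., Li, G., Wei, Y., and Rinaldo, A. (2024). Statistical inference for policy evaluation with temporal difference learning. Preprint.

Zhu, W., Chen, X., and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. *JASA*.

## Appendix A. Proofs of Section 3

### A.1 Local coordinates

Rotate so that $w=e_1$. Put $\lambda=2\gamma$ and $y=\lambda\sqrt n\,x/\sigma$. Given a smooth $\psi$ with $\frac12I\preceq\nabla^2\psi\preceq\frac32I$, define an instance by $F(0;\xi)=0$ and
$$\nabla F(x;\xi)=\sigma\{n^{-1/2}\nabla\psi(y)+N(x)\},\qquad \xi=(\xi^0,\ldots,\xi^d)\sim\mathcal N(0,I_{d+1}).$$
We use two kinds of noise.

- *Additive noise* is $N(x)=(\xi^1,\ldots,\xi^d)$.
- *Rotating noise* replaces the first coordinate by $\xi^1\cos(\lambda x_1/\sigma)+\xi^0\sin(\lambda x_1/\sigma)$. At each $x$, this coordinate and $\sigma/\lambda$ times its derivative are independent standard normals.

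In both cases $\nabla^2f=\lambda\nabla^2\psi$ and $\nabla F(x^\star;\xi)\sim\mathcal N(0,\sigma^2I)$. Also, $\sup_x\|\nabla^2F\|$ has $L^4$ norm at most $\lambda(\frac32+8^{1/4})\le7\gamma$. Hence the instance lies in $\mathcal P_0$ if the minimizer $\theta$ of $\psi$ has $\|\theta\|\le R_n$. It lies in $\mathcal P_\beta$ if, in addition, $\nabla^2\psi$ has Hölder constant at most $\Lambda_n$.

We measure intervals in $y$-units. The target is then $\theta_1$, and $\ell^\star=2z\|\nabla^2\psi(\theta)^{-1}e_1\|$.

In A.2 and A.3 we take $\nabla\psi(y)=(q(y_1),y_2,\ldots,y_d)$. The last $d-1$ coordinates carry no information about $q$, so we drop them. With rotating noise, a query $y_t$ returns
$$Y_t=n^{-1/2}q(y_t)+\epsilon_t\qquad\text{and, on request,}\qquad Y_t'=q'(y_t)+\zeta_t,$$
where all $\epsilon_t,\zeta_t$ are independent standard normals. If $k=0$, additive noise gives the same observations.

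### A.2 Proof of Theorem 3.4

Constants depend only on $\alpha$. Set $a^2=c_0\mu$, with $c_0$ small and chosen last. Suppose that, for some $\delta\in[0,1]$, the coverage is at least $1-\alpha-\delta$ on $\mathcal P_\beta$ and the expected length is at most $(1+\delta)\ell^\star$ on quadratic instances. It suffices to show $\delta\gtrsim a^2$.

**• The instances.** Use rotating noise, or additive noise if $k=0$. The *null* instance with root $\theta$ has $q(y)=y-\theta$. The two *alternatives* have $q(y)=y-\theta+r_\pm(y-\theta)$, where
$$r_\pm(y)=a\{\pm\tanh^2(ay)-\tanh(ay)\}.$$
We have $r_\pm(0)=0$ and $|r_\pm^{(j)}|\le Ca^{j+1}$ for $0\le j\le3$. Thus all three instances have root $\theta$, and $q'\in[\frac12,\frac32]$. The Hölder constant of $q'$ is at most $Ca^{2+\beta}\le\Lambda_n$.

The hypothesis on $R_n$ gives $a^{-3/2}\le R_n$. So the instances lie in $\mathcal P_\beta$ whenever $|\theta|\le a^{-3/2}$. We intersect $\mathcal I$ with $[-a^{-3/2},a^{-3/2}]$, which does not change its coverage on them.

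Draw $\theta\sim\mathcal N(0,V)$ with $V=a^{-5/2}$, so that $\mathbb P(|\theta|>a^{-3/2})\le Ca^4$. Let $\mathbb E_0$ denote expectation over $\theta$ and the transcript under the null. There,
$$n^{-1/2}y_t-Y_t=n^{-1/2}\theta-\epsilon_t,$$
and the Hessians are uninformative. Hence, for every adaptive design, the posterior of $\theta$ is $\mathcal N(\hat\theta,s^2)$ with $s^2=V/(V+1)$. For any integrable function $\Phi$ of the parameter and the transcript,
$$\mathbb E_0\int\Phi(\hat\theta+su)\phi(u)\,du=\mathbb E_0\Phi(\theta).\tag{4}$$

**• The likelihood ratio is nearly convex.** Fix $r\in\{r_+,r_-\}$. Let $e^{l(\theta)}$ be the likelihood ratio of the transcript, for that alternative against the null with the same root. Let $\mathcal H$ be the set of times of Hessian requests. Below, $r$ and its derivatives are evaluated at $y_t-\theta$, and a bar denotes the average over $t\le n$.

With $\epsilon_t=Y_t-n^{-1/2}(y_t-\theta)$ and $\zeta_t=Y_t'-1$, differentiation in $\theta$ at a fixed transcript gives
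$$\begin{aligned}
l&=n^{-1/2}\sum_tr\epsilon_t-\tfrac12\overline{r^2}+\sum_{t\in\mathcal H}\big(r'\zeta_t-\tfrac12r'^2\big),\\
l'&=\bar r-n^{-1/2}\sum_tr'\epsilon_t+\overline{rr'}+\sum_{t\in\mathcal H}\big(r'r''-r''\zeta_t\big),\\
l''&=-2\overline{r'}+n^{-1/2}\sum_tr''\epsilon_t-\overline{r'^2+rr''}+\sum_{t\in\mathcal H}\big(r'''\zeta_t-r''^2-r'r'''\big).
\end{aligned}$$
Under the null, given $\theta$, each noise sum has predictable coefficients. If the squared coefficients sum to at most $v$, the sum is sub-Gaussian with variance proxy $v$. Since $|\mathcal H|\le k\le a^{-2}$, for each fixed $p$,
$$e^l=1+O_{L^p}(a),\qquad l'=\bar r+O_{L^p}(a^2),\qquad l''=-2\overline{r'}+O_{L^p}(a^3).$$
Therefore $(e^l)'=O_{L^2}(a)$ and $(e^l)''=\bar r^{\,2}-2\overline{r'}+O_{L^1}(a^3)$.

Let $\pi\in[0,1]$ be the average of $\tanh^2(a(y_t-\theta))$. Using $\tanh'=1-\tanh^2$,
$$\frac12\sum_\pm\big(\bar r_\pm^{\,2}-2\overline{r_\pm'}\big)\ge a^2\{\pi^2+2(1-\pi)\}\ge a^2.$$
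This holds for every sequence of queries.

Define $D(u)=\frac12\sum_\pm e^{l_\pm(\hat\theta+su)}-1$. By (4),
$$\mathbb E_0\!\int\! D\phi=0,\qquad \mathbb E_0\!\int\!(D^2+D'^2)\phi\le Ca^2,\qquad \mathbb E_0\!\int\!(a^2-D'')_+\phi\le Ca^3.\tag{5}$$

**• Coverage against length.** Let $J=\{u:\hat\theta+su\in\mathcal I\}$. For $\eta\in(0,1)$, give weight $1-\eta$ to the null and $\eta/2$ to each alternative. The coverage under this mixture is $\mathbb E_0\int_J(1+\eta D)\phi$. Also, $\ell^\star=2z$ under the null, and $|\mathcal I|=s|J|$. Our hypothesis therefore implies
$$\mathcal T:=\mathbb E_0\int_J\{(1+\eta D)\phi-\phi(z)\}\,du\ \ge\ 1-\alpha-2z\phi(z)-C\delta-Ca^{5/2}.\tag{6}$$

To bound $\mathcal T$ above, put $\chi=\phi-\phi(z)$ and $e=\eta D\phi$. Pointwise,
$$(\chi+e)\mathbf 1_J\le\chi_++e\,\mathbf 1\{|u|\le z\}+|e|\,\mathbf 1\{|\chi|\le|e|\}.\tag{7}$$
The first term integrates to $1-\alpha-2z\phi(z)$.

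For the third term, let $D_{\max}=\sup_{|u|\le z+1}|D(u)|$. On that interval $|\chi(u)|\ge c\,||u|-z|$, so the contribution is at most $C\eta^2D_{\max}^2$. Outside it $|\chi|\ge c$, so the contribution is at most $C\eta^2\int D^2\phi$. The one-dimensional Sobolev inequality gives $D_{\max}^2\le C\int(D^2+D'^2)\phi$. By (5), the third term has expected integral at most $C\eta^2a^2$.

For the second term, define
$$\varpi(u)=(\mathbf 1\{|u|\le z\}-(1-\alpha))\phi(u),\qquad W(u)=-\int_{-\infty}^u(u-v)\varpi(v)\,dv.$$
The function $\varpi$ is even and has integral zero. On $(-\infty,0]$ it is first negative and then positive. Hence $W$ is even and increasing on $(-\infty,0]$, with $0\le W\le C\phi$ and $W''=-\varpi$. Moreover,
$$\int W=-\tfrac12\int u^2\varpi=z\phi(z).$$
For a fixed transcript, $D$ and its derivatives grow at most exponentially. We may therefore integrate by parts twice, and (5) gives
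$$\mathbb E_0\int_{-z}^zD\phi=\mathbb E_0\int D\varpi=-\mathbb E_0\int WD''\le-z\phi(z)a^2+Ca^3.$$

Combining these three bounds with (6) and (7),
$$C\delta\ge\big(\eta z\phi(z)-C\eta^2\big)a^2-Ca^{5/2}.$$
Choose $\eta$ small, and then $c_0$ small. This gives $\delta\gtrsim a^2$. ∎

### A.3 Proof of Theorem 3.5

Use additive noise, and set
$$q_b(y)=y+\frac\tau\omega\sin(\omega y)-b,\qquad \omega=2\sqrt{\log n},\qquad \tau=\frac{\Lambda_n}{2\omega^\beta}\asymp(n\log n)^{-\beta/2}.$$
The root of $q_b$ is within $\tau/\omega$ of $b$, and $q_b'$ has Hölder constant at most $2\tau\omega^\beta=\Lambda_n$. For large $n$, the instance lies in $\mathcal P_\beta$ whenever $|b|\le R_n-1$. We intersect $\mathcal I$ with $[-R_n,R_n]$.

The function $F(\cdot;\xi_t)$ depends on $b$ only through $\epsilon_t-b/\sqrt n$. So even with full access there is a sufficient statistic $\hat b\sim\mathcal N(b,1)$.

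Suppose the inefficiency is at most $\delta\in[0,1]$ on $\mathcal P_\beta$. Draw $b\sim\mathcal N(0,V)$ with $V=n^{3/4}$, and put $s^2=V/(V+1)$. The prior mass outside the class is exponentially small in $n^{1/4}$.

**• A lower bound on the average length.** Widening $\mathcal I$ by $\tau/\omega$ on each side gives an interval that covers $b$ whenever $\mathcal I$ covers the root. The posterior of $b$ is Gaussian with variance $s^2$. For every interval $J$,
$$\int_J\phi-\phi(z)|J|\le1-\alpha-2z\phi(z).$$
Consequently,
$$\mathbb E|\mathcal I|\ge2z-C\delta-2\tau/\omega-Cn^{-3/4}.\tag{8}$$

**• An upper bound on the average length.** For $b\in(2\pi/\omega)\mathbb Z$, the root is $b$ and $\ell^\star=2z/(1+\tau)$. Let $\phi_v$ be the $\mathcal N(0,v)$ density. Summing over this lattice,
$$\frac{2\pi}\omega\sum_b\phi_V(b)\phi(\hat b-b)=\phi_{V+1}(\hat b)\cdot\frac{2\pi}\omega\sum_b\phi_{s^2}(b-s^2\hat b).$$
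By Poisson summation, the last factor is $1+O(e^{-s^2\omega^2/2})=1+O(1/n)$, uniformly in $\hat b$.

So the Gaussian prior and its lattice version give the same density for $\hat b$, up to a factor $1+O(1/n)$. By sufficiency, the same is true of the expected length. Hence
$$\mathbb E|\mathcal I|\le\frac{2z(1+\delta)}{1+\tau}+\frac Cn\le2z+C\delta-z\tau+\frac Cn.$$
Comparison with (8) gives $\delta\gtrsim\tau$ for large $n$. ∎

### A.4 Proof of Theorem 3.6

Use additive noise, and let $r=\sqrt d/10$. Fix a smooth cutoff $\chi$ that equals $1$ on $[0,\frac14]$ and $0$ on $[1,\infty)$. The function $p(y)=y_1\chi(\|y\|^2/r^2)$ satisfies $\|\nabla^jp\|\le C_1r^{1-j}$ for $j=1,2,3$, with a universal $C_1\ge1$. Define
$$\psi_{\theta,b}(y)=\tfrac12\|y-\theta\|^2-b\,p(y-\theta),\qquad |b|\le b_0:=r/(2C_1).$$
Its Hessian lies between $\frac12I$ and $\frac32I$, and its minimizer is $\theta+be_1$. If $\|\theta\|\le2\sqrt d$, the instance lies in $\mathcal P_0$. For $\mathcal P_1$, replace $b_0$ by $\min\{b_0,\Lambda_nr^2/C_1\}$.

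Draw $\theta\sim\mathcal N(0,I)$, and let $\mathbb P_b$ be the joint law of $\theta$ and the transcript. Under $\mathbb P_0$, the posterior of $\theta$ is at all times Gaussian with covariance at least $\frac12I$. By Anderson's inequality and a Chernoff bound, any ball of radius $r$ has posterior mass at most
$$\mathbb P(\chi_d^2\le d/50)\le e^{-d}.$$
So under $\mathbb P_0$, each query lies within $r$ of $\theta$ with probability at most $e^{-d}$. Some Hessian is requested there with probability at most $ke^{-d}$.

Let $\mathbb Q_b$ be the experiment that answers gradient queries according to $\psi_{\theta,b}$ and Hessian requests according to $\psi_{\theta,0}$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb Q_b)=\frac{b^2}{2n}\sum_t\mathbb E_0\|\nabla p(y_t-\theta)\|^2\le Cd\,e^{-d}.$$
The experiments $\mathbb Q_b$ and $\mathbb P_b$ agree until a Hessian is requested within $r$ of $\theta$. By Pinsker's inequality,
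$$\mathrm{TV}(\mathbb P_0,\mathbb P_b)\le ke^{-d}+C\sqrt d\,e^{-d/2}.$$

For $d\ge d_0$ and every $|b|\le b_0$, coverage under $\mathbb P_b$ now implies
$$\mathbb P_0\big(\theta_1+b\in\mathcal I,\ \|\theta\|\le2\sqrt d\big)\ge(1-\alpha)/4.$$
Integrating over $b$ gives $\mathbb E_0[\,|\mathcal I|\,\mathbf 1\{\|\theta\|\le2\sqrt d\}]\ge(1-\alpha)b_0/2$. The instances with $b=0$ are quadratic and have $\ell^\star=2z$, so both claims follow. ∎

## Appendix B. Proofs of Section 4

Let $c_t^0$ and $g_t^0$ be the iterates and gradients of (3) with $h=0$. On the ball of radius $R$, the stochastic gradient has second moment at most $\bar G^2$. By strong convexity and nonexpansiveness of $\Pi$, the sequence $e_t=\mathbb E\|c_t^0-x^\star\|^2$ satisfies
$$e_{t+1}\le(1-2/t)e_t+\bar G^2/(\gamma t)^2.$$
Induction gives
$$\mathbb E\|c_{t+1}^0-x^\star\|^2\le\bar G^2/(\gamma^2t).\tag{9}$$

We also use the Berry–Esseen theorem. A standardized sum of $m$ i.i.d. variables with standardized third absolute moment $\kappa_3$ is within $\kappa_3/\sqrt m$ of $\mathcal N(0,1)$ in Kolmogorov distance.

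Throughout, $\epsilon_t=\nabla F(x^\star;\xi_t)$, $v=H^{-1}w$, $s^2=v^\top Sv$ and $s_0^2=\hat v^\top S\hat v$. Thus $\ell^\star=2zs/\sqrt n$.

### B.1 Proof of Theorem 4.1

Constants may depend on $\alpha$, $d$ and the class constants. The choice of parameters gives
$$h\le h^\beta\lesssim\rho,\qquad mh^{2+2\beta}\lesssim\rho,\qquad m^{-1/2}\log m\lesssim\rho.$$
In addition, $1/(mh^2)=h^\beta$ if $h>0$, and $1/k'\lesssim\rho$ if $h=0$.

Let $\mathcal G=\sigma(\xi_1,\ldots,\xi_m)$ and $Z=m^{-1/2}\sum_{t\le m}\epsilon_t$. The event
$$\mathcal A=\Big\{m^{-1}\sum_{t\le m}\|\epsilon_t\|^2\le2G^2\Big\}\in\mathcal G$$
has probability at least $1-1/m$. We write $Y=O_1(\rho)$ if $\mathbb E[\|Y\|\mathbf 1_{\mathcal A}]\lesssim\rho$.

**• The SGD path.** Let $f_h(x)=\mathbb E_uf(x+hu)$. Since $\mathbb Eu=0$, we have $\|\nabla f_h-\nabla f\|\lesssim h^{1+\beta}$.

For the analysis, run $c_t$ and $c_t^0$ on the same samples. Given the past, $g_t-g_t^0$ has mean $\nabla f_h(c_t)-\nabla f(c_t^0)$ and second moment $O(\|c_t-c_t^0\|^2+h^2)$. Put $d_t=\mathbb E\|c_t-c_t^0\|^2$. Strong convexity and Young's inequality give, for $t\le m$,
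$$d_{t+1}\le\Big(1-\frac3{2t}+\frac C{t^2}\Big)d_t+\frac{Ch^{2+2\beta}}t+\frac{Ch^2}{t^2}.$$
The last two terms are $O(\rho/t^2)$, and the product of the contraction factors from $i$ to $t$ is $O((i/t)^{3/2})$. Together with (9), this yields
$$d_t\lesssim\rho/t,\qquad \mathbb E\|c_t-x^\star\|^2\lesssim1/t,\qquad \mathbb E\|g_t-\epsilon_t\|^2\lesssim1/t+h^2.\tag{10}$$

**• The mean gradient.** Let $A'=\sqrt m\,\bar g$ and $A=m^{-1/2}\sum_{t\le m}g_t^0$. The vector $A$ is $\mathcal G$-measurable. Applying the triangle inequality to $g_t^0-\epsilon_t$ gives $A=O_{L^2}(1)$. Splitting $g_t-g_t^0$ into its conditional mean and a martingale difference, (10) gives $A'-A=O_{L^2}(\sqrt\rho)$.

Next, $g_t-\epsilon_t-\nabla f_h(c_t)$ is a martingale difference. By (10), its sum divided by $\sqrt m$ is $O_{L^2}(h+\sqrt{\log m/m})$. Also,
$$\nabla f_h(c)=\nabla f_h(x^\star)+H(c-x^\star)+O\big(\|c-x^\star\|^{1+\beta}+h^\beta\|c-x^\star\|\big).$$
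Summing over $t$ gives
$$A'=Z+b+\sqrt m\,H(\bar c-x^\star)+O_1(\rho),\tag{11}$$
where $b=\sqrt m\,\nabla f_h(x^\star)$ is deterministic and $\|b\|\lesssim\sqrt\rho$.

**• The matrix estimates.** We claim that $\tilde H=H+E_0+E_1$, where
$$\mathbb E[E_0\mid\mathcal G]=0,\qquad \mathbb E[\|E_0\|^2\mid\mathcal G]\lesssim\rho\ \text{ on }\mathcal A,\qquad E_1=O_{L^2}(\rho).\tag{12}$$

If $h=0$, take $E_0=\tilde H-\nabla^2f(c_{m+1})$. The claim follows from $1/k'\lesssim\rho$, Assumption 3.3 and (9).

If $h>0$, take $E_0$ to be the symmetric part of $(mh)^{-1}\sum_t\epsilon_tu_t^\top$. The first two properties hold because the $u_t$ are independent of $\mathcal G$. Each remaining term $h^{-1}(g_t-\epsilon_t)u_t^\top$ has conditional mean $H+O(h^\beta+\|c_t-x^\star\|^\beta)$. By (10), the average of the martingale parts has second moment
$$O\big(\log m/(m^2h^2)+1/m\big)=O(1/m).$$
This proves (12).

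The map $M\mapsto\mathrm{Clip}_{[\gamma/2,2\Upsilon]}(M)^{-1}$ is bounded and Lipschitz. It equals $M^{-1}$ when $\|M-H\|\le\gamma/2$. Put
$$\Delta=\|B^{-1}-H^{-1}\|,\qquad J=\|E_0\|^2+\|E_1\|,\qquad e=-H^{-1}E_0v.$$
Then $\Delta\lesssim\min\{1,\|E_0\|+\|E_1\|\}$, and so $\Delta^2\lesssim J$. The numbers $s,s_0,\hat s$ are bounded above and below, and Taylor expansion gives
$$\hat v=v+e+O(J),\qquad s_0=s+\frac{v^\top Se}s+O(J),\qquad \frac1{s_0}=\frac1s-\frac{v^\top Se}{s^3}+O(J).\tag{13}$$
By (10) and the fourth-moment bound, $\hat S-S=O_{L^1}(m^{-1/2}+h)$. Hence $\hat s=s_0+O_{L^1}(\rho)$.

Two consequences of (12) will be used repeatedly:

- $JY=O_1(\rho)$ whenever $Y=O_{L^2}(1)$ is $\mathcal G$-measurable;
- $\Delta Y=O_1(\rho)$ whenever $Y\mathbf 1_{\mathcal A}=O_{L^2}(\sqrt\rho)$.

**• Length.** Since $\mathbb E[e\mathbf 1_{\mathcal A}]=0$, (13) gives $\mathbb E\hat s=s+O(\rho)$. Also $2m/n=1+O(n^{-1/2})$. This proves the length bound.

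**• Expansion of the estimator.** Let $X=\sqrt m(\tilde x-x^\star)$. Then $X=O_{L^2}(1)$, and (11) gives
$$X=-H^{-1}(Z+b)-(B^{-1}-H^{-1})A'+O_1(\rho).\tag{14}$$
By the definition of $\hat x$,
$$2\sqrt m\,w^\top(\hat x-x^\star)=T-\sqrt m\,\hat v^\top\{\bar g'-\nabla f(\tilde x)\},\qquad T=2w^\top X-\sqrt m\,\hat v^\top\nabla f(\tilde x).$$
Since $\sqrt m\,\nabla f(\tilde x)=HX+O(m^{-\beta/2}\|X\|^{1+\beta})$, we have
$$T=w^\top X-(\hat v-v)^\top HX+O_1(\rho).$$
Substitute (14) and then (13). The resulting errors are bounded by constant multiples of $\Delta\|b\|$, $\Delta\|A'-A\|$ and $J(\|Z\|+\|A\|)$, each of which is $O_1(\rho)$. Thus
$$T=-v^\top(Z+b)+e^\top(Z-A)+O_1(\rho).$$
Multiplying by the expansion of $1/s_0$ in the same way gives
$$\frac T{s_0}=-\frac{v^\top(Z+b)}s+Q+O_1(\rho),\qquad Q=\frac1s\,e^\top\Big\{Z-A+\frac{v^\top Z}{s^2}Sv\Big\}.\tag{15}$$
The vector in braces is $\mathcal G$-measurable. By (12), $\mathbb E[Q\mid\mathcal G]=0$ and $\mathbb E[Q^2\mathbf 1_{\mathcal A}]\lesssim\rho$.

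**• Coverage.** Let $\Psi(y)=\mathbb P(|y+N|\le\sqrt2z)$, where $N\sim\mathcal N(0,1)$. This function has bounded variation and bounded first and second derivatives.

Condition on everything before Step 4. The standard deviation of $\hat v^\top\nabla F(\tilde x;\xi)$ is within $\Upsilon\|\hat v\|\|\tilde x-x^\star\|$ of $s_0$. Except with probability $O(1/m)$, we have $\|\tilde x-x^\star\|\le\sigma/(2\Upsilon)$. On that event the standardized third moment is bounded. By Berry–Esseen, the conditional coverage is
$$\Psi(T/s_0)+O\big(m^{-1/2}+\|\tilde x-x^\star\|+|\hat s-s_0|\big).$$

Insert (15) and expand $\Psi$ to second order in $Q$. The linear term has mean zero on $\mathcal A$. Hence
$$\mathbb P(w^\top x^\star\in\mathcal I)=\mathbb E\,\Psi\big(-v^\top(Z+b)/s\big)+O(\rho).$$
A second application of Berry–Esseen, now to $v^\top Z/s$, shows that this equals
$$\mathbb P\big(|\sqrt2N-v^\top b/s|\le\sqrt2z\big)+O(\rho).$$
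The Gaussian probability is a smooth even function of $v^\top b$. It is therefore $1-\alpha+O(\|b\|^2)=1-\alpha+O(\rho)$. ∎

### B.2 Proof of Corollary 4.2

The upper bound is Theorem 4.1, and Theorem 3.5 supplies the second term of the lower bound. If $k>n^{0.6}$, that term dominates the first. If $k\le n^{0.6}$, then $\mu\asymp1/(k+n^{\beta/(2+\beta)})$ and $\mu^{-3/4}\lesssim n^{0.45}=o(R_n)$. Theorem 3.4 then supplies the first term. ∎

### B.3 Proof of Theorem 4.3

Constants depend only on $\alpha$. The number of Hessians is
$$K=\lceil d/\eta^2\rceil+M|\mathcal U|\le(C_0/\eta)^{2d}.$$
The definitions, the condition on $n$, and (9) with Markov's inequality give
$$\eta\Upsilon r=\frac{\delta\sigma}{\sqrt n},\qquad \Upsilon r\le\delta\sigma,\qquad n'\ge(1-3\delta)n,\qquad \mathbb P(\|x_0-x^\star\|>r)\le\delta.$$

**• The linearization error.** Condition on $(x_0,B)$, and define
$$D(x)=w^\top(x-x_0)-\hat v^\top\{\nabla f(x)-\nabla f(x_0)\},\qquad D^\star=\sup_{\|x-x_0\|\le r}|D(x)|.$$
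Since $\nabla D(x)=(B-\nabla^2f(x))\hat v$, the function $D$ is $\Upsilon\|\hat v\|$-Lipschitz.

The $j$-th partial sum in Step 3 is unbiased for $D(x_0+jru/M)$. Its terms are independent, each with variance at most $(r\Upsilon\|\hat v\|/M)^2$. By Doob's inequality, the largest error along one segment has second moment at most $4(r\Upsilon\|\hat v\|)^2/M$. Every point of the ball is within $2\eta r$ of a grid point $x_0+jru/M$. Therefore
$$\mathbb E\big[\,|\hat b-D^\star|\ \big|\ x_0,B\big]\le r\Upsilon\|\hat v\|\Big(2\eta+2\sqrt{|\mathcal U|/M}\Big)\le\frac{4\delta\sigma\|\hat v\|}{\sqrt n}.\tag{16}$$

**• Proof of (a).** The center of the interval satisfies
$$w^\top x_0-\hat v^\top\bar g-w^\top x^\star=-\hat v^\top\{\bar g-\nabla f(x_0)\}-D(x^\star).$$
Condition on Steps 1–3, and suppose $\|x_0-x^\star\|\le r$, so that $|D(x^\star)|\le D^\star$.

We have $s_0\ge\sigma\|\hat v\|$ and $\|\hat v^\top(g_t-\epsilon_t)\|_{L^4}\le\Upsilon r\|\hat v\|\le\delta s_0$. Thus $\hat v^\top g_t$ has standard deviation within $\delta s_0$ of $s_0$, and $L^4$ norm at most $2(G/\sigma)s_0$. The Berry–Esseen error is at most $C(G/\sigma)^3/\sqrt n\le C\delta$. By Chebyshev's inequality, $\hat s\ge(1-C\delta)s_0$ except with probability $C(G/\sigma)^4/(n\delta^2)\le C\delta$.

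Since the normal density is bounded, the conditional probability of missing the target is at most
$$\alpha+C\delta+\frac{C\sqrt n\,(D^\star-\hat b)_+}{\sigma\|\hat v\|}.$$
Taking expectations and using (16) proves (a).

**• Proof of (b) and (c).** Let $\omega=\sup_{\|x-x_0\|\le r}\|\nabla^2f(x)-H\|$. Condition on $x_0$, and suppose $\sqrt d\,\omega\le\eta\Upsilon$. Since clipping is nonexpansive, $\|B-H\|_{L^2}\le2\eta\Upsilon$. The identity $\hat v-v=B^{-1}(H-B)v$ and the bound $\sigma\|v\|\le s$ give
$$\|\hat v-v\|_{L^2}\le2\delta^2s/G,\qquad \|\hat v\|_{L^2}\le2s/\sigma.$$
Hence
$$\mathbb E[\hat s\mid x_0]\le(1+2\delta^2)s+2\Upsilon\|x_0-x^\star\|\,s/\sigma.$$
Also $D^\star\le r(\|B-H\|+\omega)\|\hat v\|$. Together with (16), this gives $\mathbb E[\hat b\mid x_0]\le C\delta s/\sqrt n$. Finally, (9) gives $\Upsilon\,\mathbb E\|x_0-x^\star\|\le\Upsilon r\le\delta\sigma$. Combining these bounds,
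$$\mathbb E\big[\,|\mathcal I|\,\mathbf 1\{\sqrt d\,\omega\le\eta\Upsilon\}\big]\le(1+C\delta)\ell^\star.$$

For a quadratic instance $\omega=0$, which proves (b). For a fixed instance, continuity of $\nabla^2f$ gives $\omega\to0$ in probability. Moreover, $\sqrt n\,\mathbb E[\,|\mathcal I|\mid x_0]$ is bounded uniformly in $n$ and $x_0$, because $\|\hat v\|\le1/\gamma$ and $\sqrt n\,r$ is constant. So the complementary event contributes $o(\ell^\star)$, which proves (c). ∎
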